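# Bounded linear bilevel problems without upper level constraints: Local minima in subexponential smoothed time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a local minimizer of a linear bilevel problem is NP-hard. We show that a small random perturbation of the data makes the task subexponential. Consider a problem with $n$ leader variables, $m$ follower variables and $k$ constraints, all in the lower level, and put $\nu=\min(n,m)$. Let the data be arbitrary numbers in $[-1,1]$ plus independent Gaussian noise of standard deviation $\sigma\le1$. We give a randomized algorithm which solves $(k/\sigma p)^{O(16^{\sqrt{\log_2\nu}})}$ linear programs. With probability at least $1-p$ it either finds that the constraint polyhedron is empty or unbounded, or returns an exact local minimizer. For inverse polynomial $\sigma$ and $p$ the bound is $\exp(k^{o(1)})$. Under the same noise, global minimization still needs exponential time if the randomized exponential time hypothesis holds.

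**Key words:** linear bilevel programming, local minimizers, genericity, smoothed analysis

**Mathematics Subject Classification:** 90C26, 90C60, 68Q25

## 1 Introduction

We study linear bilevel problems without upper level constraints,

$$(\mathrm{LBL}_0):\quad \min_{z=(x,y)}\ dz\quad\text{s.t. } y \text{ solves}\quad Q(x):\ \min_y\ by\quad\text{s.t.}\quad Ax+By\le c .$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, $c\in\mathbb R^k$ and $n,m\ge1$. We put $N=n+m$, $\nu=\min(n,m)$ and $C=[A\ B]$. Inner products are written $dz$, $by$, and so on.

Global minimization of linear bilevel problems is strongly NP-hard [9]. Still [16] therefore asked for an efficient method that finds a local minimizer of a generic problem. He showed that generically all vertices are non-degenerate, and that local optimality of such a vertex is easy to test. He also gave a finite descent method whose computing times on random problems appeared to grow polynomially. No such bound was proved.

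The known complexity results are mostly negative. It is NP-hard to check local optimality [18], and Prokopyev and Ralphs [14] showed that it is NP-hard even to come close to a local minimizer. Polynomial algorithms exist when a dimension is fixed. For $n=1$ a local minimizer can be computed in polynomial time [17]. For fixed $m$ even the global problem is polynomial [5], but $m$ enters the exponent and the problem is W[P]-complete in this parameter [3]. For unrestricted dimensions there are methods with finite convergence, most recently [10]. We know of no earlier bound for local minimization that is better than exponential, with or without a perturbation of the data.

We take up Still's question in the smoothed model of Spielman and Teng [15], which is a quantitative form of genericity. An adversary chooses data in $[-1,1]$, and Gaussian noise of standard deviation $\sigma\le1$ is added to every entry. The algorithm must solve the resulting problem itself. A local minimizer of some nearby problem is not accepted.

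Our main result (Theorem 2) is an algorithm that uses

$$\Big(\frac{k}{\sigma p}\Big)^{O\left(16^{\sqrt{\log_2\nu}}\right)} \tag{1}$$

linear programs. Except with probability $p$, it returns an exact local minimizer or detects that $\{z\mid Cz\le c\}$ is empty or unbounded. The exponent in (1) grows more slowly than every positive power of $\nu$. Thus for $\sigma,p\ge k^{-O(1)}$ the bound is $\exp(k^{o(1)})$, and it is polynomial if either player has a bounded number of variables. A second version leaves the matrix $C$ unperturbed. It requires known bounds on the data, the polyhedron, a Slater margin and the follower's multipliers (Theorem 1). In contrast, under the randomized exponential time hypothesis, global minimization remains exponential in the smoothed model (Theorem 3).

The algorithm follows a random path of problems that ends at the given one. Two difficulties have to be overcome.

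- The minimal value of a bilevel problem can jump under arbitrarily small changes of the data [16, end of Section 3]. Progress made on one problem might therefore be lost on the next. We prevent this by a slow projective deformation of the polyhedron in the direction of the leader's objective.
- Descent may lead into clusters of almost degenerate vertices joined by very short edges. We move the data on several time scales and show that the number of superfluous nearly active constraints falls rapidly from scale to scale.

Several ingredients have precedents. Random linear terms separate competing solutions in the isolation lemmas of [12, 2]. Bounding the total descent and showing that tiny improvements are unlikely is the usual plan in the smoothed analysis of local search [7, 1]. Homotopies with a random start are used for polynomial systems (see [4]), and stopping at a random time is common in nonconvex optimization [8].

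Section 2 collects the deterministic facts, including the projective inequality. Section 3 contains quantitative genericity results. The algorithm is presented and analysed in Section 4. Section 5 compares local with global minimization.

## 2 Preliminary results

A problem is identified with its data $P=(C,c,d,b)$. The rows of $C$ are $C_i$, and $\|\cdot\|$ is the Euclidean norm. The *slack* of row $i$ at $z$ is $c_i-C_iz$. As far as possible we keep the notation of [16]:

$$\begin{aligned}
M_{\rm sem}&=\{z\mid Cz\le c\} &&\text{the semi-feasible set,}\\
M&=\{(x,y)\in M_{\rm sem}\mid y\text{ solves }Q(x)\} &&\text{the feasible set,}\\
J(z)&=\{i\mid C_iz=c_i\} &&\text{the active rows,}\\
F(I)&=\{z\in M_{\rm sem}\mid I\subset J(z)\} &&\text{the face given by }I.
\end{aligned}$$

A vertex $z$ is *non-degenerate* if $|J(z)|=N$. A *multiplier* of $z\in M_{\rm sem}$ is a vector $u\ge0$ with $uB=-b$ and support in $J(z)$. By *the* minimizer of a linear program we mean the lexicographically smallest one.

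The first two lemmas are known.

**Lemma 1.** *For $z\in M_{\rm sem}$ the following are equivalent:*

(a) $z\in M$;

(b) *$z$ has a multiplier $u$;*

(c) *$z$ minimizes a linear function of the form $g=(a,b)$, $a\in\mathbb R^n$, over $M_{\rm sem}$.*

*In* (c) *one can take $g=-uC$. In* (b) *one can choose $u$ with a support $I$ of at most $m$ elements, and then $F(I)\subset M$.*

*Proof.* Duality for $Q(x)$ gives (a)⇔(b). For $z'\in M_{\rm sem}$ we have $-uCz'\ge-uc$, with equality at $z$, so (b) implies (c). Fixing $x$ in (c) gives (a). The last claims follow from Carathéodory's theorem and from (b). □

Let $z\in M$ be a non-degenerate vertex. For each $l\in J(z)$ the edge $F(J(z)\setminus\{l\})$ leaves $z$, say in direction $e^l$. We call it a *feasible descent edge* if $de^l<0$ and $z$ has a multiplier with $u_l=0$. One linear program decides this.

**Lemma 2** ([16, Lemma 5]). *A non-degenerate vertex $z\in M$ without a feasible descent edge is a local minimizer.*

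*Proof.* Let $z'\in M$ be close to $z$. Then $J(z')\subset J(z)$, and $z'-z$ is a nonnegative combination of the $e^l$ with $l\in J(z)\setminus J(z')$. A multiplier of $z'$ is a multiplier of $z$ that vanishes at all these $l$. Hence $de^l\ge0$ for all of them, and $dz'\ge dz$. □

The next lemma allows us to carry a feasible point from one problem to another. For a fixed matrix $C$, a vector $c>0$ and $f\in\mathbb R^N$ put

$$\Pi(c,f)=\{z\mid (C+cf^T)z\le c\}=\{z\mid Cz\le(1-fz)\,c\}.$$

**Lemma 3.** *Let $\Pi=\Pi(c,f)$ and $\Pi'=\Pi(c',f')$ be bounded, where $c,c'>0$, $c\le(1+\lambda)c'$ and $c'\le(1+\lambda)c$. Suppose that $|fv|,|f'v|\le\frac14$ for all $v\in\Pi\cup\Pi'$. Let $z$ minimize $g\ne0$ over $\Pi$. Let $z'\in\Pi'$ satisfy $gz'\le(1-\mu)\min_{v\in\Pi'}gv$, where $0\le\mu<1$. Then*

$$(f'-f)(z'-z)\le4\lambda+2\mu .$$

*Proof.* Put $\Delta=f'-f$, $\rho=1+2\lambda+\Delta z$ and $\rho'=1+2\lambda-\Delta z'$. Both $\rho$ and $\rho'$ are positive. We have

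$$Cz\le(1-fz)c\le(1-fz+2\lambda)c'=(\rho-f'z)c',$$

so $z/\rho\in\Pi'$. In the same way $z'/\rho'\in\Pi$. The origin is interior to both polytopes, so $\gamma=-gz$ and $\gamma'=-gz'$ are positive. The assumptions on $z'$ and $z$ give $\gamma'\ge(1-\mu)\gamma/\rho$ and $\gamma\ge\gamma'/\rho'$. Thus $\rho\rho'\ge1-\mu$, and

$$2+4\lambda-\Delta(z'-z)=\rho+\rho'\ge2\sqrt{1-\mu}\ge2-2\mu .\qquad\square$$

*Remark 1.* Take $f'-f=\eta d$ with $\eta>0$, and take $g$ from Lemma 1(c). Minimizing the same $g$ over $\Pi'$ gives a feasible point of the new problem. Its objective value exceeds $dz$ by at most $4\lambda/\eta$. The point itself may jump, but it cannot become much worse for the leader. No condition number of a basis appears in this estimate.

We first work with uniform distributions. Let $K\ge\max(k,100)$ be an integer. A *box* $\mathcal B$ is a set of problems obtained by prescribing a compact interval for each entry of the data. We consider two types.

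- *Type I:* all intervals have length at least $1/K$.
- *Type II:* $C$ is fixed, and the intervals for $c,d,b$ have length at least $1/K$.

We assume that a point $z^\circ$ is known such that every problem in $\mathcal B$ satisfies the following.

**A1:** $\|z^\circ\|\le K$ and $\|d\|\le K$. For all $i$ we have $\|C_i\|\le K$ and $1/K\le c_i-C_iz^\circ\le K$. For all $z\in M_{\rm sem}$ we have $\|z-z^\circ\|\le K$.

**A2** (type II only)**:** Every $z\in M$ has a multiplier with $\|u\|_1\le K$.

A1 implies $N<k$, so a problem has at most $2k^2$ entries. A2 is the familiar big-M bound on the dual variables. Type II preserves sparsity and allows constraints on $x$ alone, as rows with $B_i=0$.

## 3 Quantitative genericity results

Generically no point has more than $N$ active rows. We need two estimates for rows that are only nearly active. In both, $C$ is fixed and the entries of $c$ are independent with densities at most $\varphi$.

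**Lemma 4.** *Let $r,r'\ge0$ be integers and let $V$ be a set of at most $N+r$ rows. The probability that some $v\in\mathbb R^N$ satisfies $|c_i-C_iv|\le\varepsilon$ for more than $N+r'$ rows $i\in V$ is at most*

$$k^r\,\big(2(N+1)\varepsilon\varphi\big)^{r'+1}.$$

*Proof.* By counting complements we see that $V$ has at most $k^r$ subsets of size $N+r'+1$. Fix one. Among its rows choose a basis of their span with maximal volume. By Cramer's rule every other row of the subset has the form $C_i=\sum_l\gamma_{il}C_l$, where $l$ runs over the basis and $|\gamma_{il}|\le1$. If $v$ exists for this subset, then $|c_i-\sum_l\gamma_{il}c_l|\le(N+1)\varepsilon$ for at least $r'+1$ non-basic rows. Given the $c_l$, these events are independent, and each has probability at most $2(N+1)\varepsilon\varphi$. □

**Lemma 5.** *Fix $g\in\mathbb R^N$, a set $I$ of rows and an integer $r\ge1$. The probability that the minimizer of $g$ over $F(I)$ exists and has at least $N+r$ rows of slack at most $\varepsilon$ is at most $(k\varepsilon\varphi)^r$.*

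*Proof.* By Lemma 4, almost surely at most $N$ rows are active. So in the event considered there is a set $S$ of $r$ rows with slacks in $(0,\varepsilon]$. By convexity, deleting these inactive rows does not change the minimizer. For fixed $S$, the minimizer of the reduced program does not depend on the $c_i$ with $i\in S$. Its $r$ slacks in $S$ therefore lie in $(0,\varepsilon]$ with probability at most $(\varepsilon\varphi)^r$. Now sum over $S$. □

Next we reduce Gaussian data to boxes. Estimates of this kind are known for condition numbers of linear programs [6]. A crude version suffices here.

Let the entries of $P$ be independent and normal, with means in $[-1,1]$ and standard deviation $\sigma\le1$. Let $k>N$ and $0<p<1$. Let $R$ be the least power of two with $R\ge12k^2/(\sigma p)$, and put $K=R^5$. Divide the data space into the grid cubes of side $1/K$. For each cube let $z^\circ$ maximize the smallest slack in the problem at its centre, if such a point exists. Call the cube *regular* if it satisfies A1 with this $z^\circ$ and the Gaussian density varies on it by a factor of at most 2.

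**Lemma 6.** *The probability that $M_{\rm sem}$ is nonempty and bounded but the cube containing $P$ is not regular is at most $p/2$.*

*Proof.* Put

$$\tau=\sup_z\min_i(c_i-C_iz),\qquad \kappa=\min_{\|z\|=1}\max_iC_iz.$$

If $M_{\rm sem}$ is nonempty and bounded, then $0\le\tau<\infty$ and $\kappa>0$. We exclude three events.

First, some entry exceeds $R$ in absolute value with probability at most $4k^2/R$, by Markov's inequality.

Second, adding a constant to all $c_i$ adds the same constant to $\tau$. The average of the $c_i$ is normal with variance $\sigma^2/k$ and is independent of their differences. Hence $\Pr(0\le\tau<1/R)\le\sqrt k/(\sigma R)$.

Third, suppose $0<\kappa<1/R$. Then the convex hull of the rows contains $0$ but misses one of the $2N$ points $\pm(\sqrt N/R)e_l$, where the $e_l$ are the unit vectors. Condition on the differences of the rows. The hull is then a fixed convex set translated by a normal vector with covariance $\sigma^2/k$ times the identity. For each of the $2N$ points, the bad translations meet every line parallel to $e_l$ in an interval of length at most $\sqrt N/R$. So this event has probability at most $k^2/(\sigma R)$.

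The three probabilities add up to at most $p/2$. Suppose now that $M_{\rm sem}$ is nonempty and bounded and that none of the events occurs. Every problem in the cube of $P$ has entries bounded by $2R$ and $\kappa\ge1/(2R)$. Its semi-feasible set therefore lies in the ball $\|z\|\le4R^2$. On this ball the slacks of two problems in the cube differ by at most $5R^3/K\le1/(4R)$. Thus all slacks at $z^\circ$ are at least $3/(4R)$ for the centre, and at least $1/(2R)$ throughout the cube. A1 follows. Finally, the logarithm of the density varies on the cube by at most $2k^2\cdot3R/(\sigma^2K)<\log2$. □

## 4 A random path algorithm for computing local minima

Let $\mathcal B$ be a box satisfying the assumptions of Section 2. We move the origin to $z^\circ$, that is, we replace $c$ by $c-Cz^\circ$. This substitution preserves volume in the data space.

Let $q$ be the least positive integer with $16^{q^2}>64\nu$. Put

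$$L=2q+2,\qquad h_j=K^{-16^j}\ \ (j\ge1),\qquad T=h_L^{-6},\qquad W_j=Th_j^6\ \ (1\le j\le L).$$

Then $h_{j+1}=h_j^{16}$ and $L\le\sqrt{\log_2\nu}+7$. The $W_j$ are integers, $W_{j+1}$ divides $W_j$, and $W_L=1$. The *level* $\ell(t)$ of a time $t\in\{1,\dots,T\}$ is the least $j$ such that $W_j$ divides $t$. At most $h_j^{-6}$ times have level $j$. Time is written as a superscript.

**Phase 0** (a random path that ends at the input $P$)

Draw independently and uniformly a time $\theta\in\{0,\dots,T-1\}$ and vectors $\xi^t\in[-1,1]^N$, $\zeta^t\in[-1,1]^k$ for $1\le t\le T$. Given a problem $P^0=(C^0,c^0,d^0,b^0)$, put $f^0=0$ and, with $h=h_{\ell(t)}$,

$$d^t=d^{t-1}+h^4\xi^t,\qquad c^t=c^{t-1}+h^{14}\zeta^t,\qquad f^t=f^{t-1}+h^7d^t. \tag{2}$$

Define $P^t=(C^t,c^t,d^t,b^t)$ by

$$\begin{aligned}
\text{type I:}\quad& C^t=C^0+c^t(f^t)^T, && b^t=b^0,\\
\text{type II:}\quad& C^t=C^0, && b^t=b^0+(y\text{-part of }f^t).
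\end{aligned}$$

For fixed $\xi,\zeta$, the map $P^0\mapsto P^t$ translates $(c,d)$ and then translates $C$ or $b$ by a function of $(c,d)$. So it is a volume preserving bijection with an explicit inverse. Compute the problem $P^0$ for which $P^\theta=P$.

The semi-feasible set of $P^t$ is $\Pi^t=\Pi(c^t,\iota f^t)$, formed with the matrix $C^0$. Here $\iota=1$ for type I and $\iota=0$ for type II.

**Phase I** (a feasible starting point)

Let $z^0=\bar z^0$ be the minimizer of $(0,b^0)$ over $\Pi^0$.

**Phase II** (following the path)

For $t=1,\dots,\theta$ perform the following steps, with $j=\ell(t)$ and $h=h_j$. Ties are broken lexicographically.

(i) *Selection.* Among the points $z^{t'},\bar z^{t'}$ with $t-W_j\le t'<t$, choose a point $w^t$ with the least value of $d^t$. Let $t'$ be its time. Let $u$ be a multiplier of $w^t$ in $P^{t'}$ with least 1-norm, and put $g=-uC^{t'}$.

(ii) *Transport.* For type I, scale $g$ so that $\|g\|_\infty=1$ and write $g=(a,\beta\, b^0/\|b^0\|_\infty)$. Obtain $\hat g$ by rounding $\beta$ and the entries of $a$ up to multiples of $h^{14}$. For type II, write $g+f^t-f^{t'}=(a,b^t)$ and obtain $\hat g$ by rounding the entries of $a$ in the same way. Let $z^t$ be the minimizer of $\hat g$ over $\Pi^t$.

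(iii) *Descent.* Choose a multiplier of $z^t$ in $P^t$ whose support $I$ has at most $m$ elements. If $z^t$ is non-degenerate and has a feasible descent edge, choose it so that $F(I)$ contains such an edge. Let $\bar z^t$ be the minimizer of $d^t$ over $F(I)$.

**Test.** Return $z^\theta$ if it satisfies the hypothesis of Lemma 2 in $P$. Otherwise, or if some step was undefined, report failure.

By Lemma 1, the points $z^t$ and $\bar z^t$ are feasible vertices of $P^t$. Step (iii) is an ordinary descent step on a feasible face, as in [16, 10].

We can now state the main results. An *operation* is an arithmetic operation, a comparison, a rounding, a random draw, or the solution of a linear program with $O(k)$ variables and constraints. Remark 2 treats the bit model.

**Theorem 1.** *Let $\mathcal B$ be a box of type I satisfying A1, or a box of type II satisfying A1 and A2. The algorithm uses $K^{O(16^{\sqrt{\log_2\nu}})}$ operations, and any point it returns is a local minimizer of the input $P$. If $P$ is uniformly distributed in $\mathcal B$, it returns a point with probability at least $1-1/K$.*

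**Theorem 2.** *Let all entries of $(A,B,c,d,b)$ be independent and normal, with arbitrary means in $[-1,1]$ and standard deviation $\sigma\in(0,1]$. Let $0<p<1$. There is a randomized algorithm which, given the problem, $\sigma$ and $p$, uses*

$$(k/\sigma p)^{O(16^{\sqrt{\log_2\nu}})}$$

*operations. With probability at least $1-p$ it either reports correctly that $M_{\rm sem}$ is empty or unbounded, or returns a local minimizer of $\mathrm{LBL}_0$. In the remaining cases it reports failure.*

The constants in the exponents are absolute. Probabilities refer to the data and to the random draws of the algorithm.

For the proofs we use the *forward experiment*. In it $P^0$, rather than $P^\theta$, is uniform in $\mathcal B$, and Phase II is continued up to time $T$. The iterates then do not depend on $\theta$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $P^0$ and by $\xi^{t'},\zeta^{t'}$ for $t'\le t$. Let $\chi_t$ be the indicator of the event $P^0,\dots,P^{t-1}\in\mathcal B$. It is $\mathcal F_{t-1}$-measurable. Let $\mathcal E$ be the event $P^0,\dots,P^T\in\mathcal B$. We ignore the null event $b^0=0$.

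We begin with elementary bounds. Suppose that $\|d^{t'}\|\le2K$ for all $t'\le t$, as is the case when $\chi_t=1$. If $j\ge0$ and no time in $(t',t]$ has level at most $j$, then summing (2) over the levels above $j$ gives

$$\|c^t-c^{t'}\|_\infty\le2h_{j+1}^8,\qquad\|f^t-f^{t'}\|\le4Kh_{j+1}. \tag{3}$$

Let $c=c^{t'}$ and $f=\iota f^{t''}$ with $t',t''\le t$. From A1 and (3) with $j=0$ we obtain

$$\frac1{2K}\le c_i\le2K,\qquad\|C^0_i+c_if\|\le2K,\qquad\Big\{\|z\|\le\frac1{4K^2}\Big\}\subset\Pi(c,f)\subset\{\|z\|\le2K\}. \tag{4}$$

To check the last inclusion, let $z\in\Pi(c,f)$. Then $1-fz>0$, since otherwise $z\neq0$ and $C^0z\le0$, although $\Pi^0$ is bounded. As $c\le\frac32c^0$, we get $\|z\|\le\frac32K(1+\|f\|\,\|z\|)$, and hence $\|z\|\le2K$. In particular, all products $f^{t'}z$ below are at most $8K^2h_1<\frac14$ in absolute value.

**Lemma 7.** (a) $\Pr(\mathcal E)\ge1-K^{-4}$.

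(b) *If $\chi_t=1$, then step $t$ is well defined and $d^tz^t\le d^tw^t+h_{\ell(t)}^6$.*

*Proof.* (a) The sequence $d^t$ is a martingale with $\mathbb E\|d^T-d^0\|^2\le\frac N3\sum_jh_j^2\le K^{-31}$. By Doob's inequality, $\max_t\|d^t-d^0\|\le K^{-8}$ except with probability $K^{-15}$. In that case (3) shows that no entry of the data moves by more than $K^{-8}$, also in the original coordinates. Some random entry of $P^0$ lies within $K^{-8}$ of an end of its interval with probability at most $2K^2\cdot2K^{-7}$. These two bounds give (a).

(b) The step is well defined by (4) and Lemma 1. Let $h,t',g$ be as in the algorithm, and put $w=w^t$ and $\Delta=f^t-f^{t'}$. All times strictly between $t'$ and $t$ have level above $\ell(t)$. Hence (3) gives

$$\|c^t-c^{t'}\|_\infty\le2h^{14},\qquad\|\Delta-h^7d^t\|\le4Kh^{16}.$$

With $\lambda=4Kh^{14}$, each of $c^t,c^{t'}$ is at most $1+\lambda$ times the other. The rounding in (ii) changes the objective vector by at most $Kh^{14}$ in norm. So $z^t$ minimizes the unrounded objective over $\Pi^t$ up to an error of $4K^2h^{14}$.

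For type I, (4) gives $\min_{\Pi^t}g\le-1/(4K^2)$. Lemma 3 applies with $\mu=16K^4h^{14}$ and yields

$$\Delta(z^t-w)\le33K^4h^{14}. \tag{5}$$

For type II, put $g'=g+\Delta$. By A2 we have $\|g\|\le K^2$ and $\|g'\|\le2K^2$. Since $w/(1+\lambda)\in\Pi^t$ and $z^t/(1+\lambda)\in\Pi^{t'}$,

$$g'(z^t-w)\le4K^3\lambda+4K^2h^{14},\qquad g(w-z^t)\le2K^3\lambda .$$

Adding these inequalities gives (5) again.

In both cases $h^7d^t(z^t-w)\le33K^4h^{14}+16K^2h^{16}\le h^{13}$. □

We measure the progress in step $t$ by

$$G_t=d^t(\bar z^{t-1}-\bar z^t)+h_{\ell(t)}^6\quad\text{if }\chi_t=1.$$

We put $G_t=0$ if $\chi_t=0$ or $t=0$. For $\chi_t=1$, Lemma 7(b) gives

$$G_t\ge d^t(\bar z^{t-1}-w^t)+d^t(z^t-\bar z^t). \tag{6}$$

Both terms on the right are nonnegative, by steps (i) and (iii).

**Lemma 8.** $\sum_{t=1}^T\mathbb E\,G_t\le9K^2$.

*Proof.* We have

$$G_t=\chi_t\big(d^{t-1}\bar z^{t-1}-d^t\bar z^t\big)+\chi_t\,(d^t-d^{t-1})\bar z^{t-1}+\chi_t\,h_{\ell(t)}^6 .$$

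Since $\chi_t$ is nonincreasing, the first terms telescope, and their sum is at most $8K^2$. The second term has conditional mean zero given $\mathcal F_{t-1}$. The third terms add up to at most $L\le K$. □

For $j<L$ let $s_j=W_j\lfloor\theta/W_j\rfloor$. This is the start of the window of length $W_j$ that contains $\theta$. The next lemma shows that the iterates hardly move within this window. The reason is that two distant iterates would produce a large expected gain in the next selection step.

**Lemma 9.** *Let $j<L$. The probability that $\mathcal E$ holds and one of $z^{s_j},\bar z^{s_j}$ has distance more than $h_j$ from $z^\theta$ is at most $K^5h_j$.*

*Proof.* Fix $\theta$, and put $s=s_j$ and $s'=s+W_j\le T$. Let $w$ be one of $z^s,\bar z^s,z^\theta$, and let $t'$ be its time. Assume $\chi_{s'}=1$. Put $v=\bar z^{s'-1}-w$ and $D_t=d^t(w-\bar z^t)$. By (6) we have $D_{t'}\le G_{t'}$. For $t'<t<s'$ we have

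$$D_t-D_{t-1}\le(d^t-d^{t-1})(w-\bar z^{t-1})+G_t .$$

Therefore

$$-d^{s'-1}v=D_{s'-1}\le\sum_{t=s}^{s'-1}G_t+X,\qquad\text{where } X=\sum_{t'<t<s'}\chi_t\,(d^t-d^{t-1})(w-\bar z^{t-1}).$$

The terms of $X$ are martingale differences, and they belong to times of level above $j$. Hence $\mathbb EX^2\le\frac13(4K)^2\cdot2h_{j+1}^2$, and so $\mathbb E|X|\le4Kh_{j+1}$.

Since $\ell(s')\le j$, the point $w$ is a candidate in the selection at time $s'$. Thus $d^{s'}v\le G_{s'}$ by (6). We add this to the bound for $-d^{s'-1}v$ and use $h_{\ell(s')}\ge h_j$. This gives

$$\chi_{s'}\,h_j^4\max(\xi^{s'}v,0)\le\sum_{t=s}^{s'}G_t+|X| .$$

Both $\chi_{s'}$ and $v$ are $\mathcal F_{s'-1}$-measurable. For fixed $v$, symmetry and Jensen's inequality give

$$\mathbb E\max(\xi v,0)=\tfrac12\mathbb E|\xi v|\ge\tfrac14\|v\|_\infty\ge\|v\|/(4K).$$

Now take expectations and average over $\theta$. There are $h_j^{-6}$ windows, and each $G_t$ is counted for at most two of them. By Lemma 8,

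$$\mathbb E\big[\chi_{s'}\|v\|\big]\le4Kh_j^{-4}\big(18K^2h_j^6+4Kh_j^{16}\big)\le76K^3h_j^2 .$$

By Markov's inequality, the probability that $\mathcal E$ holds and one of the three points has distance more than $h_j/2$ from $\bar z^{s'-1}$ is at most $456K^3h_j\le K^5h_j$. □

Let $\mathcal E'$ be the event that all of the following hold:

- $\mathcal E$ holds and none of the events in Lemma 9 occurs;
- $s_1>0$;
- $\theta-s_j\ge W_{j+1}$ for all $j<L$.

We have $\Pr(s_1=0)=h_1^6$ and $\Pr(\theta-s_j<W_{j+1})=h_j^{90}$. Therefore $\Pr(\mathcal E')\ge1-2K^{-4}$.

Put $\varepsilon_j=3Kh_j$. On $\mathcal E'$, every slack of $z^\theta$ in $P^\theta$ differs by at most $\varepsilon_j$ from the corresponding slack of $z^{s_j}$, and of $\bar z^{s_j}$, in $P^{s_j}$. Indeed, by (4) the change of the point contributes at most $2Kh_j$. By (3) the change of the data contributes at most $17K^3h_{j+1}\le Kh_j$. For $j<L$ define

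$$\begin{aligned}
U_j&=\{\text{rows with slack at most }3\varepsilon_j\text{ at }z^\theta\text{ in }P^\theta\},\\
V_j&=\{\text{rows with slack at most }2\varepsilon_j\text{ at }z^{s_j}\text{ in }P^{s_j}\}.
\end{aligned}$$

On $\mathcal E'$ we then have

$$J(z^\theta)\subset V_j\subset U_j,\qquad\text{and}\qquad U_{j+2}\subset V_j\ \text{ if } j+2<L. \tag{7}$$

The set $V_j$ is already known at time $s_j$, before the later perturbations act. This is what makes the next lemma work.

**Lemma 10.** $\Pr(\mathcal E'\text{ and }|U_{L-1}|>N)\le3h_1$.

*Proof.* Put $r_1=64\nu$ and $r_{j+2}=\lfloor r_j/16^j\rfloor$ for odd $j$. Since $1+3+\dots+(2q-1)=q^2$, the choice of $q$ gives $r_{L-1}=0$. We show successively that $|U_j|\le N+r_j$ for $j=1,3,\dots,L-1$, except with small probability.

*The case $j=1$.* On $\mathcal E'$ the time $s=s_1$ has level 1. All rows of $U_1$ have slack at most $4\varepsilon_1$ at both $z^s$ and $\bar z^s$ in $P^s$. Because of the rounding in (ii), $z^s$ is the minimizer over $\Pi^s$ of a vector from a list that depends only on $b^s$ and has at most $h_1^{-30n}$ members. The point $\bar z^s$ is the minimizer of $d^s$ over one of at most $(k+1)^m\le h_1^{-30m}$ faces $F(I)$. We use the first family of linear programs if $\nu=n$, and the second otherwise.

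Call a problem in $\mathcal B$ *bad* if the minimizer of some program in this family has at least $N+r_1$ rows of slack at most $4\varepsilon_1$. Apply Lemma 5 conditionally on $(C,d,b)$, with $\varphi=K$. The bad problems fill a fraction of $\mathcal B$ of at most

$$h_1^{-30\nu}\,(12K^3h_1)^{64\nu}\le h_1^{-30\nu}h_1^{32\nu}\le h_1 .$$

Given $\theta,\xi,\zeta$, the map $P^0\mapsto P^s$ preserves volume. So $P^s$ is bad with probability at most $h_1$. Hence $\Pr(\mathcal E'\text{ and }|U_1|>N+r_1)\le h_1$.

*The step from $j$ to $j+2$.* Condition on $\theta$ and $\mathcal F_{s_j}$. We may assume that $P^0,\dots,P^{s_j}\in\mathcal B$, that $\theta-s_j\ge W_{j+1}$ and that $|V_j|\le N+r_j$. Now $C^0$ and $V_j$ are fixed. The time $s_j+W_{j+1}\le\theta$ has level $j+1$. So the entries of $c^\theta$ are independent with densities at most $\varphi=1/(2h_{j+1}^{14})$.

Suppose that $\mathcal E'$ holds and $|U_{j+2}|>N+r_{j+2}$. The point $v=z^\theta/(1-\iota f^\theta z^\theta)$ satisfies

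$$0\le c^\theta_i-C^0_iv\le4\varepsilon_{j+2}\qquad\text{for all }i\in U_{j+2}\subset V_j .$$

We have $2(N+1)\cdot4\varepsilon_{j+2}\,\varphi\le12K^2h_{j+1}^2\le h_{j+1}$ and $r_j<16^j(r_{j+2}+1)$. By Lemma 4, such a point exists with probability at most

$$K^{r_j}\,h_{j+1}^{\,r_{j+2}+1}\le(h_{j+1}/h_j)^{r_{j+2}+1}\le h_j .$$

By (7), $|U_j|\le N+r_j$ implies $|V_j|\le N+r_j$ on $\mathcal E'$. Summing the exceptional probabilities gives at most $h_1+\sum_jh_j\le3h_1$. □

*Proof of Theorem 1.* A returned point is a local minimizer by Lemma 2. There are fewer than $T=K^{6\cdot16^L}$ steps, and each uses $Tk^{O(1)}$ operations. This gives the stated bound.

For the success probability we first consider the forward experiment. Put $j=L-1$ and $h=h_L$. Suppose that $\mathcal E'$ holds and $|U_j|\le N$. The vertex $z^\theta$ has at least $N$ active rows, so (7) gives $J(z^\theta)=V_j=U_j$. Thus $z^\theta$ is non-degenerate, and all other rows have slack greater than $9Kh_j$. By (4), every edge at $z^\theta$ has length greater than $4h_j$.

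We claim that, except with probability $h_j$, the objective $d^\theta$ changes by at least $h^5$ in absolute value along each of these edges. On $\mathcal E'$ we have $s_j<\theta$ and $\ell(\theta)=L$. Condition on $\theta$, $\mathcal F_{\theta-1}$ and $\zeta^\theta$. This fixes $V_j$ and the polytope $\tilde\Pi=\Pi(c^\theta,\iota f^{\theta-1})$, while $\xi^\theta$ remains uniform.

Let $\Delta=\iota h^7d^\theta$. The map $z\mapsto z/(1+\Delta z)$ is a bijection from $\tilde\Pi$ to $\Pi^\theta$. It divides all slacks by $1+\Delta z$, so it preserves active sets. It moves each point by at most $16K^3h^7$. Hence $z^\theta$ corresponds to the vertex of $\tilde\Pi$ with active set $V_j$. The $N$ vectors $v$ from that vertex to its neighbours are fixed by the conditioning and have length at least $h_j$. For each fixed vector of this length,

$$\Pr\big(|d^\theta v|\le2h^5\big)\le\frac{4h^5}{2h^4\|v\|_\infty}\le\frac{2Kh}{h_j}.$$

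The sum over the $N$ edges is at most $h_j$. Outside this event, the change of $d^\theta$ along each edge at $z^\theta$ is at least $2h^5-64K^4h^7\ge h^5$ in absolute value. This proves the claim.

If $z^\theta$ now has a feasible descent edge, then step (iii) and (6) give $G_\theta\ge h^5$. By Lemma 8 we have $\mathbb E\,G_\theta\le9K^2/T=9K^2h^6$. So $G_\theta\ge h^5$ has probability at most $9K^2h\le h_j$. Altogether, with probability at least

$$1-2K^{-4}-3h_1-2h_j\ge1-1/K,$$

we have $P^\theta\in\mathcal B$ and $z^\theta$ passes the test.

Finally we return to the actual algorithm. Fix $\theta,\xi,\zeta$. Let $S$ be the set of all $P^0\in\mathcal B$ for which $P^\theta\in\mathcal B$ and $z^\theta$ passes the test. The algorithm succeeds on every input in the image of $S$ under $P^0\mapsto P^\theta$. This image lies in $\mathcal B$ and has the same volume as $S$. Averaging over $\theta,\xi,\zeta$ completes the proof. □

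*Proof of Theorem 2.* Test by linear programming whether $M_{\rm sem}$ is empty or unbounded. If it is neither, then $k>N$. Take $K$ as in Lemma 6, determine the grid cube of $P$ and its point $z^\circ$, and run the algorithm for type I. Report failure if $z^\circ$ does not exist. Conditioned on a regular cube, the density of $P$ is at most twice the uniform density. By Theorem 1 the algorithm then fails with probability at most $2/K\le p/2$. By Lemma 6 the other cubes contribute at most $p/2$. □

*Remark 2* (bit complexity). In Theorem 2 it suffices to read finitely many digits of the input. Fix $\theta$ and the cube. Every choice of a basis, every comparison and every rounding is determined by the signs of a fixed family of $(kT)^{O(N)}$ polynomials. These have degree $N^{O(1)}$ in the entries of $P,\xi,\zeta$.

Round these variables down to $\Lambda\ge\log_2K$ binary places, one at a time. The cube does not change. A sign can change only if the current variable lies within $2^{-\Lambda}$ of a root of a nonzero univariate polynomial. The variables are independent with densities at most $1/\sigma$. So a value of $\Lambda$ polynomial in $k$ and $\log K$ leaves all signs unchanged with probability at least $1-p$.

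The run on the rounded numbers then finds the same index set $J(z^\theta)$, which identifies an exact local minimizer of the unrounded problem. All its linear programs have polynomial size. Hence (1) also bounds the number of bit operations, with error probability at most $2p$.

## 5 Local versus global minimization

We finally show that Theorem 2 is unlikely to extend to global minimizers, or to problems with upper level constraints that involve $y$. The randomized exponential time hypothesis states that no randomized algorithm with bounded error decides 3-SAT in time $2^{o(\text{number of variables})}$. By the sparsification lemma [11] and the standard linear size reductions (see [13]), it implies that Max-Cut in multigraphs $(V,E)$ cannot be solved in randomized time $2^{o(|V|+|E|)}$.

**Theorem 3.** *Assume the randomized exponential time hypothesis. Consider the Gaussian model of Theorem 2 with $k=O(N)$ and $\sigma=N^{-4}$, and with means for which $M_{\rm sem}$ is nonempty and bounded with probability $1-o(1)$. No algorithm with running time $2^{o(N)}$ performs either of the following tasks with probability at least $3/4$ for all such means:*

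(a) *compute a global minimizer of $\mathrm{LBL}_0$;*

(b) *decide feasibility after one upper level constraint, perturbed in the same way, has been added.*

*Proof.* Let $(V,E)$ be a multigraph with $E\ne\emptyset$ and maximum cut size $\omega$. Put $\gamma=1/(8|E|)$. The leader chooses $x\in\mathbb R^V$. The follower has a variable $y_0$ and a variable $y_e$ for each edge $e=vw$. The constraints are

$$\tfrac14\le y_0\le1,\qquad\pm x_v\le y_0,\qquad\pm\tfrac12(x_v-x_w)\le y_e\le1 .$$

The follower minimizes $y_0+\sum_ey_e$ and the leader minimizes $y_0-\gamma\sum_ey_e$. Thus $N=|V|+|E|+1$ and $k=O(N)$. We use these data as the means.

Put $y_0^*(x)=\max(\frac14,\|x\|_\infty)$ and $y_e^*(x)=\frac12|x_v-x_w|$. Let $\psi(x)$ be the unperturbed value of the leader at $(x,y^*(x))$. A convex function attains its maximum over a cube at a vertex, so $\sum_ey_e^*(x)\le\omega\|x\|_\infty$. Hence $\min\psi=\frac14(1-\gamma\omega)$, and the minimum is attained at a point of $\{\pm\frac14\}^V$.

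With probability $1-o(1)$ no entry is perturbed by more than $\delta=1/(2000N^3)$. Assume this. A semi-feasible point $z$ of the perturbed problem violates the unperturbed constraints by at most $\delta(1+N\|z\|_\infty)$. This forces $\|z\|_\infty\le2$. On that cube the perturbation changes each slack and each objective by at most $\eta=3N\delta$. In particular $y\ge y^*(x)-\eta\mathbf 1$ at all semi-feasible points.

If $\|x\|_\infty>\frac34$, the value of the leader is therefore greater than $\frac12$. If $\|x\|_\infty\le\frac34$, then $y^*(x)+\eta\mathbf 1$ is feasible for the perturbed follower. Every optimal response $y$ then has a coordinate sum at most $(N+2)\eta$ above that of $y^*(x)$. Together with the lower bound on $y$ this gives $\|y-y^*(x)\|_1\le4N\eta$. So the value of the leader is within $5N\eta<\gamma/8$ of $\psi(x)$.

The perturbed minimal value thus differs from $\frac14(1-\gamma\omega)$ by less than $\gamma/8$, and it determines $\omega$. This proves (a).

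For (b), take an integer $1\le\omega'\le|E|$ and add the upper level constraint

$$y_0-\gamma\sum_ey_e\le\tfrac14\big(1-\gamma(\omega'-\tfrac12)\big).$$

By the same estimates, the perturbed problem is feasible if and only if $\omega\ge\omega'$. □

*Remark 3.* Under the stated hypothesis, Theorems 2 and 3 confirm the premise of [16] in the smoothed model: local minima are much easier to compute than global ones. For $k=O(N)$ and $\sigma=N^{-4}$ the first task takes time $\exp(N^{o(1)})$, while the second cannot be done in time $\exp(o(N))$. Our result concerns complexity only. The constants in (1) are far too large for computation, and we have proved no bound for the descent method of [16] itself. Whether (1) can be replaced by a polynomial or quasi-polynomial bound for unrestricted $\nu$ remains open.
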